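# Network flow error bounds for concave approximations of a fleet allocation and routing problem with integer recourse

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a two-stage fleet allocation and routing problem with integer recourse on an acyclic network. The known total variation error bound for its concave approximation is a sum $S$ over all arcs that admit investments. For independent nonnegative demands with densities of bounded variation, we construct a concave upper approximation whose error is at most the value $\Gamma$ of a network flow problem. We always have $\Gamma\le S$, which halves the known guarantee on the optimality gap. Moreover, $\Gamma\le NRB/2$ regardless of the number of arcs, where $N$ is the fleet size, $R$ the weight of the heaviest route, and $B$ a bound on the total variations. If routes have at most $L$ arcs and $B(2L+1)\le1$, then the error is at most $RB(k+BLN)/4$ for $k$ occupied source nodes. For every network, after subdividing its arcs and choosing worst-case data, no concave approximation has an error range smaller than $\Gamma$. This is asymptotically exact if no total variation bound lies in $(1,4)$, and holds within a factor $4/3$ otherwise. We also prove a flow bound for the original approximation, allowing dependent demands with uniformly bounded conditional total variations.

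## 1 Introduction

We study the problem
$$\eta^*:=\sup\{G(x):x\in\mathcal X\},\qquad G(x):=\mathbb E[g(x,\omega)],\tag{1}$$
in which $x=(n,\beta)$ consists of an allocation $n$ of $N$ trucks to the source nodes of an acyclic network and of investments $\beta$ that raise demand on a set $I$ of arcs. Once the demands are observed, the trucks are routed to a sink. On arc $e$, a truck earns $r_e$ if it serves a customer and pays $c_e$ otherwise. We write $a_e:=r_e+c_e$.

Since trucks are indivisible, $G$ is generally not concave. Romeijnders [1, Theorem 5.2] (see also the article [2] with Morton and van der Vlerk) gives a concave approximation $G_0$ such that, for independent demands,
$$|G(x)-G_0(x)|\le S:=\sum_{e\in I}a_eh(B_e),\qquad h(B):=\begin{cases}B/8,&B\le4,\\1-2/B,&B\ge4.\end{cases}\tag{2}$$
Here $B_e$ bounds the total variation of the density of $\omega_e$. It follows that a maximizer of $G_0$ has optimality gap at most $2S$.

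Every investment arc contributes to $S$, although the fleet may visit only a small fraction of them. In a large network, $S$ can exceed the total revenue that the fleet could possibly earn. We replace $S$ by
$$\Gamma(n):=\max_{u\in P(n)}\sum_{e\in I}a_e\gamma_{B_e}(u_e),\tag{3}$$
where $P(n)$ is the set of fractional routings of the fleet and $\gamma_B$ is an explicit concave function with $\gamma_B(u)\le\min\{h(B),Bu/2\}$. Let $R$ be the largest sum of $a_e$ over the investment arcs of a single route. Our results are as follows.

1. For independent demands, a new concave approximation $\bar G$ satisfies $0\le\bar G-G\le\Gamma(n)$ (Theorem 4.2). If all $B_e\le B$, the guarantee on the optimality gap improves from $2S$ to $\min\{S,NRB/2\}$.
2. If, in addition, all routes are short compared with $1/B$, then the part of the error that grows with $N$ is of order $B^2$ for fixed route length (Theorem 4.3).
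3. For every network, $\Gamma(n)$ is the smallest possible error range of a concave approximation, in the worst case over subdivisions of the arcs and over the remaining data. If some $B_e$ lies in $(1,4)$, we prove this only up to a factor $4/3$ (Theorem 4.5).
4. The original approximation $G_0$ also satisfies a flow bound that never exceeds $S$. Here independence may be replaced by uniform bounds on the total variations of the conditional densities (Theorem 4.4).

Section 2 reviews earlier work. Section 3 treats a single arc, and Section 4 derives the error bounds for networks and their sharpness. Section 5 concludes.

## 2 Literature review

### 2.1 Convex approximations and their error bounds

The $\alpha$-approximations originate with Klein Haneveld, Stougie and van der Vlerk [3] and van der Vlerk [4]. Romeijnders, van der Vlerk and Klein Haneveld [5] bound their error for totally unimodular (TU) models with complete recourse. In [6] the same authors introduce the shifted LP-relaxation, which halves that bound and is optimal in a worst-case sense.

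We use one result of [6], also recorded in [1, (5.13)]. Throughout, $|\Delta|f$ is the total variation of $f$ over all of $\mathbb R$, and
$$\varphi(s):=\lfloor s\rfloor-s+\tfrac12 .$$

**Theorem 2.1** ([6]). *If $D$ has a density $f$ with $|\Delta|f\le B$, then $|\mathbb E[\varphi(D)]|\le h(B)/2$.*

Later work covers general mixed-integer recourse [7], higher-order variations for simple integer recourse [8], risk aversion [9], and random costs [10]. These bounds contain a term for every random right-hand side. Kryeziu [11] bounds the error of an arbitrary approximation through envelopes and slice averages of its residual, which must be evaluated for the model at hand. We know of no earlier bound for (1) that both vanishes with the total variations and, for fixed $N$ and $R$, is uniform in the number of arcs.

The factor two by itself can be obtained from the idea of [6], by subtracting $1/2$ from the demands and penalizing negative values. However, this charges arcs that no truck uses. For demand uniform on $[0,2/B]$ with $B\le4$, each such arc contributes an error $a_eB/16$. Our approximation corrects the shift in the lower tail and so avoids this effect.

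### 2.2 Comparison techniques

We borrow several standard ideas. Comparing random variables through $\mathbb E\min\{\cdot,t\}$, one coordinate at a time, comes from the theory of the increasing concave order [12]. Total variation bounds for tail expectations appear in [9]. Independent thinning and multilinear interpolation are familiar from randomized rounding; see, e.g., [13].

## 3 Single-arc problem

If $t$ trucks traverse an arc with demand $Z\ge0$, then the expected demand served is
$$m_Z(t):=\mathbb E\min\{Z,t\},\qquad t\ge0.$$
We bound the approximation error in this quantity by a function of the quantity itself.

In this section $D$ has cdf $F$ and density $f$ with $|\Delta|f\le B$. We put
$$\mu:=B/2,\qquad U:=F(D),\qquad \zeta:=(1/2-U/\mu)^+.$$
The variable $U$ is uniform on $[0,1]$. Since $f$ tends to zero at $\pm\infty$, we have $f\le\mu$, so $F$ is $\mu$-Lipschitz.

**Lemma 3.1.** *For every nonincreasing $\lambda:\mathbb R\to[0,1]$,*
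$$|\mathbb E[\lambda(D)\varphi(D)]|\le\mathbb E[\lambda(D)\zeta]\le h(B)/2.$$

*Proof.* Let $p:=F(\tau)>0$. The variation of $f$ on $[\tau,\infty)$ is at least $f(\tau)$. Hence the density $f\mathbf 1_{(-\infty,\tau]}/p$ has total variation at most $B/p$. By Theorem 2.1,
$$|\mathbb E[\varphi(D)\mathbf 1\{D\le\tau\}]|\le\frac p2h\Big(\frac Bp\Big)=\int_0^p\Big(\frac12-\frac s\mu\Big)^+ds=\mathbb E[\zeta\mathbf 1\{D\le\tau\}].$$
Indeed, both middle expressions equal $p/2-p^2/(2\mu)$ if $p\le\mu/2$, and $\mu/8$ otherwise. The same holds for $\tau=\infty$, which gives $\mathbb E\zeta=h(B)/2$. Each set $\{\lambda>\theta\}$ is a left half-line, empty, or $\mathbb R$. Integrating over $\theta\in[0,1]$ proves the claim. ∎

**Definition 3.1.** For $u\ge0$, let $\gamma^0_B(u):=\min\{h(B),u,Bu/2\}$ and
$$\gamma_B(u):=\begin{cases}\frac B2u(1-u),&B\le1,\ u\le1/2,\\ B/8,&B\le1,\ u\ge1/2,\\ \gamma_B^0(u),&B>1.\end{cases}$$

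Both functions are concave, nondecreasing, 1-Lipschitz, and zero at zero. Moreover, $\gamma_B\le\gamma_B^0$.

We will use the supergradient inequalities
$$\mathbf 1\{Y<t\}(Y-X)\le\min\{Y,t\}-\min\{X,t\}\le\mathbf 1\{X<t\}(Y-X).\tag{4}$$

**Lemma 3.2.** *Let $D\ge0$, and let $X,Y$ be nonnegative nondecreasing functions of $D$ with $X\ge1$ whenever $D\ge1$. Suppose that $\mathbb E[\lambda(D)(Y-X)]\le h(B)$ for every nonincreasing $\lambda:\mathbb R\to[0,1]$. Then*
$$m_Y(t)-m_X(t)\le\gamma_B^0(m_Y(t)),\qquad t\ge0.$$

*Proof.* Write $w:=m_Y(t)$ and $\delta:=w-m_X(t)$. Clearly $\delta\le w$, and (4) gives $\delta\le h(B)$. It remains to prove $\delta\le\mu w$ when $\mu<1$.

If $w\ge1$, then $\delta\le\mu/4\le\mu w$. If $w<1$, then $w\le\min\{t,1\}$, and therefore
$$m_X(t)\ge\min\{t,1\}\,\mathbb P\{D\ge1\}\ge(1-\mu)w.\qquad∎$$

**Proposition 3.3.** *Let $D\ge0$, $X:=\lfloor D\rfloor$, and $Y:=D-\min\{1/2,U/\mu\}$. Then $Y\ge0$ and*
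$$0\le m_Y(t)-m_X(t)\le\gamma_B(m_Y(t)),\qquad t\ge0.$$

*Proof.* Since $F$ is $\mu$-Lipschitz and $F(0)=0$, the variable $Y$ is a nonnegative nondecreasing function of $D$. We have $Y-X=\zeta-\varphi(D)$, so Lemma 3.1 yields
$$0\le\mathbb E[\lambda(D)(Y-X)]\le h(B)$$
for all nonincreasing $\lambda:\mathbb R\to[0,1]$. The lower bound now follows from (4). Lemma 3.2 gives the upper bound with $\gamma_B^0$.

Write $w:=m_Y(t)$ and $\delta:=w-m_X(t)$. Only the case $B\le1$, $w<1/2$ remains. In this case $p:=F(1)\le\mu\le1/2$. Moreover $t<1$, since otherwise $w\ge m_X(t)\ge1-p\ge1/2$. Hence
$$w=t(1-p)+\delta.\tag{5}$$
Put $\sigma:=1-p/\mu\in[0,1]$. Since $t\ge w$, equation (5) gives $\delta\le pw=\mu(1-\sigma)w$. This proves the claim if $\sigma\ge w$.

Suppose that $\sigma<w$, so that $\sigma<\min\{t,1/2\}$. On $\{D<1\}$ we have $p-U\le\mu(1-D)$. Thus $D\le\sigma+U/\mu$ and $Y\le\sigma+(U/\mu-1/2)^+$. On $\{D\ge1\}$ we have $\min\{Y,t\}\le t=\min\{X,t\}$. Therefore
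$$\begin{aligned}\delta&\le\mu\int_0^{1-\sigma}\min\{t,\sigma+(s-\tfrac12)^+\}\,ds=\mu\Big(\frac\sigma2+\int_\sigma^{1/2}\min\{t,y\}\,dy\Big)\\&=\frac{\gamma_B(\sigma)+\gamma_B(t)}2\le\gamma_B\Big(\frac{\sigma+t}2\Big).\end{aligned}\tag{6}$$
If $\delta\le p\sigma$, we are done because $p\sigma=\gamma_B(\sigma)\le\gamma_B(w)$. Otherwise, (5) and $p\le1/2$ give $w>t(1-p)+p\sigma\ge(\sigma+t)/2$, and (6) completes the proof. ∎

## 4 Fleet allocation and routing problem

### 4.1 Problem definition and model formulation

We use the model of [1, Section 5.4]. The network $(V,E)$ is directed and acyclic. Its source nodes $V_s$ have no incoming arcs, and its sink can be reached from every node. A *route* is a directed path from a source node to the sink. For a fleet size $N\ge1$, the first-stage feasible set is
$$\mathcal X:=\Big\{(n,\beta)\in\mathbb Z_+^{V_s}\times\mathbb R_+^E:\sum_in_i=N\Big\}.$$

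The random vector $\omega\ge0$ has a joint density, with marginal densities $f_e$ and cdfs $F_e$. We write $\omega_{(e)}$ for $\omega$ without component $e$, and similarly for other vectors. For $e\in I$, the demand is either $D_e=\omega_e+\beta_e$ (additive effect) or $D_e=(1+\beta_e)\omega_e$ (multiplicative effect). For $e\notin I$, it is $D_e=\omega_e$.

Let $Au=b(n)$ be the flow balance equations, with supply $n_i$ at source $i$ and demand $N$ at the sink. With investment costs $q$ and $r,c>0$,
$$g(x,\omega):=-q\beta+\max\{ry-cz:A(y+z)=b(n),\ y\le D,\ y,z\in\mathbb Z_+^E\}.$$

Let $P(n):=\{u\ge0:Au=b(n)\}$. Every $u\in P(n)$ is a nonnegative combination of routes with total weight $N$. For $d\in\mathbb R_+^E$, define
$$v_n(d):=\max_{u\in P(n)}\sum_{e\in E}\big(a_e\min\{u_e,d_e\}-c_eu_e\big).\tag{7}$$
Substituting $u=y+z$ shows that $v_n(d)$ is the value of the second-stage LP-relaxation with demands $d$. It is therefore jointly concave in $(n,d)$. The constraint matrix is TU [1, Lemma 5.2], so
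$$g(x,\omega)=-q\beta+v_n(\lfloor D\rfloor).$$

As a function of $d_e$ alone, $v_n$ is concave, nondecreasing, $a_e$-Lipschitz, and constant on $[N,\infty)$. Consequently,
$$v_n(d_e,d_{(e)})=v_n(0,d_{(e)})+\int_{(0,N]}\min\{d_e,t\}\,\rho(dt),\tag{8}$$
where $\rho$ is a nonnegative measure that depends on $d_{(e)}$ and has mass at most $a_e$.

### 4.2 Concave approximation

#### Definition of the concave approximation

Given finite numbers $B_e\ge|\Delta|f_e$ for $e\in I$, put
$$\bar D_e:=\begin{cases}D_e-\min\{1/2,\ 2F_e(\omega_e)/B_e\},&e\in I,\\ \lfloor\omega_e\rfloor,&e\notin I,\end{cases}\qquad \bar G(x):=-q\beta+\mathbb E[v_n(\bar D)].$$
For $e\in I$, the density of $D_e$ has total variation at most $B_e$, and its cdf evaluated at $D_e$ equals $F_e(\omega_e)$. Thus Proposition 3.3 applies to the pair $(\lfloor D_e\rfloor,\bar D_e)$ for every $\beta$. In particular, $\bar D\ge0$.

Since $\bar D$ is affine in $\beta$, the function $\bar G$ is concave on the convex hull of $\mathcal X$. It is the objective of a continuous recourse model with relatively complete recourse and the original recourse matrix.

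#### From single arcs to networks

The next proposition turns single-arc bounds into a flow problem. We split the error on each arc into a constant part and a proportional part. The proportional parts are represented by randomly deleting demands, so that they can all be charged to one flow.

**Proposition 4.1.** *For every $e\in E$, let $X_e,Y_e\ge0$ be functions of $\omega_e$. Let $\gamma_e:\mathbb R_+\to\mathbb R_+$ be concave, nondecreasing and 1-Lipschitz, with $\gamma_e(0)=0$. Suppose that almost surely, for all $t\ge0$,*
$$\mathbb E[\min\{Y_e,t\}-\min\{X_e,t\}\mid\omega_{(e)}]\le\gamma_e\big(\mathbb E[\min\{Y_e,t\}\mid\omega_{(e)}]\big).\tag{9}$$
*Then*
$$\mathbb E[v_n(Y)]-\mathbb E[v_n(X)]\le\max_{u\in P(n)}\sum_ea_e\gamma_e(u_e).$$

*Proof.* Extend $\gamma_e$ by $\gamma_e(u):=u$ for $u<0$. It is then concave on $\mathbb R$, with all supergradients in $[0,1]$. Let $u^*$ attain the maximum. By the optimality conditions, there are supergradients $\kappa_e$ of $\gamma_e$ at $u_e^*$ such that
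$$\sum_ea_e\kappa_eu_e\le\sum_ea_e\kappa_eu_e^*,\qquad u\in P(n).\tag{10}$$
Put $\delta_e:=\gamma_e(u_e^*)-\kappa_eu_e^*$. Then $\gamma_e(w)\le\delta_e+\kappa_ew$ for all $w$. In particular, $\delta_e\ge0$.

Let $\xi_e\in\{0,1\}$ be independent of each other and of $\omega$, with $\mathbb P\{\xi_e=0\}=\kappa_e$. Put $Z_e:=\xi_eY_e$.

First fix $\omega$, and let $u$ be optimal in (7) for $d=Y$. This flow is also feasible for $d=Z$, and
$$\min\{u_e,Z_e\}\ge\min\{u_e,Y_e\}-(1-\xi_e)u_e.$$
Averaging over $\xi$, applying (10), and then averaging over $\omega$ gives
$$\mathbb E[v_n(Y)]-\mathbb E[v_n(Z)]\le\sum_ea_e\kappa_eu_e^*.\tag{11}$$

Next, $\min\{Z_e,t\}=\xi_e\min\{Y_e,t\}$. Hence (9) implies
$$\mathbb E[\min\{Z_e,t\}-\min\{X_e,t\}\mid\omega_{(e)},\xi_{(e)}]\le\delta_e,\qquad t\ge0.$$
Replace the components of $Z$ by those of $X$, one at a time. When component $e$ is replaced, the other components are functions of $(\omega_{(e)},\xi_{(e)})$. Conditioning on these and using (8) shows that the expected value falls by at most $a_e\delta_e$. Thus
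$$\mathbb E[v_n(Z)]-\mathbb E[v_n(X)]\le\sum_ea_e\delta_e.$$
Adding (11) proves the claim. ∎

#### Error bound

**Theorem 4.2.** *Suppose that the components of $\omega$ are independent and that $|\Delta|f_e\le B_e$ for $e\in I$. Then, for every $x=(n,\beta)\in\mathcal X$,*
$$0\le\bar G(x)-G(x)\le\Gamma(n)\le\min\Big\{S,\ N\max_{\text{routes }Q}\sum_{e\in Q\cap I}a_e\min\{1,B_e/2\}\Big\},$$
*with $S$ and $\Gamma$ as in (2) and (3). Every maximizer $\bar x=(\bar n,\bar\beta)$ of $\bar G$ over $\mathcal X$ satisfies*
$$\eta^*-G(\bar x)\le\bar G(\bar x)-G(\bar x)\le\Gamma(\bar n).\tag{12}$$

*Proof.* By independence, the conditional expectations in (9) are ordinary expectations. Take $X=\lfloor D\rfloor$ and $Y=\bar D$. By Proposition 3.3, condition (9) holds with $\gamma_e=\gamma_{B_e}$ for $e\in I$ and $\gamma_e=0$ otherwise. Proposition 4.1 gives $\bar G(x)-G(x)\le\Gamma(n)$.

With $X$ and $Y$ interchanged, (9) holds with all $\gamma_e=0$. This gives $G\le\bar G$.

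The two bounds on $\Gamma(n)$ follow from $\gamma_B\le\gamma_B^0$ and the decomposition of flows into routes. Finally, $G\le\bar G$ implies $\eta^*\le\bar G(\bar x)$, which proves (12). ∎

*Remark 4.1.* Let $\Gamma^*:=\max_n\Gamma(n)$. The concave function $\bar G-\Gamma^*/2$ has uniform error at most $\Gamma^*/2\le S/2$. Also, the middle term of (12) can be estimated by solving two linear programs per sample. Thus the quality of $\bar x$ can be assessed without solving sampled versions of the integer recourse model (1).

#### A second-order error bound for short routes

Theorem 4.2 allows the fleet to spread over many routes. If demands are dispersed and routes are short, then optimal flows split rarely, and a smaller bound holds.

**Theorem 4.3.** *Suppose that the components of $\omega$ are independent and that $|\Delta|f_e\le B_e\le B$ for all $e\in E$. Suppose that every route has at most $L$ arcs and that $B(2L+1)<2$. Let $x=(n,\beta)\in\mathcal X$, and let $k$ be the number of sources with $n_i>0$. Then, with $R:=\max_Q\sum_{e\in Q\cap I}a_e$,*
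$$0\le\bar G(x)-G(x)\le\frac{RB}8\cdot\frac{k+BLN}{1-B(L+1/2)}.$$

*Proof.* The lower bound is part of Theorem 4.2. For fixed $a$, the function $v_n(d)$ is Lipschitz in $c$, uniformly in $d$, and the claimed bound does not depend on $c$. We may therefore assume that $c$ is generic, in the sense that no nonempty signed sum $\sum\pm(\theta_ea_e-c_e)$ over distinct arcs, with $\theta_e\in\{0,1\}$, vanishes.

*Step 1: structure of optimal flows.* Let $u$ be optimal in (7). Call an arc *free* if $u_e\notin\{0,d_e\}$ and *saturated* if $u_e=d_e>0$.

The free arcs contain no undirected cycle. Otherwise flow could be pushed around that cycle in either direction, changing the objective linearly at a nonzero rate.

It follows that the optimal flow is unique. Indeed, the arcs on which two optimal flows differ contain a cycle, and these arcs are all free at all but finitely many points of the segment between the two flows. In particular, $u$ depends continuously on $d$.

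Let $K$ be $k$ plus the number of saturated arcs. We claim that the support of $u$ is covered by at most $K$ routes. Add a root with an arc carrying flow $n_i$ to each occupied source $i$. Deleting the saturated arcs and $k-1$ of the new arcs from the extended support leaves a forest. Hence its space of circulations has dimension at most $K-1$.

Now decompose the flow by repeatedly subtracting a root–sink path at its bottleneck value. Each path contains an arc that no later path uses, so the paths are linearly independent. Their differences are circulations, so there are at most $K$ paths. This proves the claim.

*Step 2: varying one demand.* Fix $d_{(e)}$. Let $u^\circ$ be the optimal flow for $d_e=N$, and put $t_e:=u_e^\circ$.

If $d_e\ge t_e$, then $u^\circ$ keeps its value and no other flow gains, so $u=u^\circ$. If $d_e<t_e$, then $u_e\ge d_e$. Otherwise the objectives for $d_e$ and for $N$ would agree near $u$, and concavity would force $u=u^\circ$, contradicting $u_e<t_e$. Thus:

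- $u_e\ge\min\{d_e,t_e\}$;
- if $e$ is saturated, then $0<d_e\le t_e$;
- if $t_e=0$, then $v_n$ does not depend on $d_e$.

*Step 3: interpolation.* Let $X=\lfloor D\rfloor$ and $Y=\bar D$. For $\tau\in[0,1]$, let $Z_e$ equal $Y_e$ with probability $\tau$ and $X_e$ otherwise, with choices independent of each other and of $\omega$. From now on, $u$, $K$ and $t_e$ refer to $d=Z$. Note that $t_e$ is independent of $(\omega_e,Z_e)$.

The function $\Phi(\tau):=\mathbb E[v_n(Z)]$ is a polynomial with $\Phi(1)-\Phi(0)=\bar G(x)-G(x)$. By (8), Proposition 3.3, Step 2, and $h(B_e)\le B/8$,
$$\Phi'(\tau)=\sum_{e\in I}\mathbb E\big[v_n(Y_e,Z_{(e)})-v_n(X_e,Z_{(e)})\big]\le\frac B8\sum_{e\in I}a_e\mathbb P\{t_e>0\}.\tag{13}$$
Put $\mu:=B/2$. Since $Z_e>D_e-1$, we have $\mathbb P\{Z_e>0\}\ge1-\mu$. By Step 2, it follows that $\mathbb P\{u_e>0\}\ge(1-\mu)\mathbb P\{t_e>0\}$. With $J:=\mathbb E[K]/(1-\mu)$, Step 1 gives
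$$\sum_{e\in I}a_e\mathbb P\{t_e>0\}\le RJ,\qquad\sum_{e\in E}\mathbb P\{t_e>0\}\le LJ.\tag{14}$$

*Step 4: counting saturated arcs.* Fix $t>0$. Let $F$ be the cdf of $D_e$, and put $p:=F(t+1)$. Since $F(s)\le\mu s$ for $s\ge0$,
$$\mathbb E\min\{D_e,t+1\}\ge\frac1\mu\,\mathbb E\min\{F(D_e),p\}=\frac{p-p^2/2}\mu\ge\frac pB.$$
Using $D_e<Z_e+1$ twice, we obtain
$$\mathbb P\{Z_e\le t\}\le p\le B\big(\mathbb E\min\{Z_e,t\}+1\big).$$
Conditioning on $t_e$ and applying Step 2 yields
$$\mathbb P\{e\text{ is saturated}\}\le B\big(\mathbb E[u_e]+\mathbb P\{t_e>0\}\big).$$
Sum over $e$, using $\sum_eu_e\le LN$ and (14). This gives $(1-\mu)J\le k+BLN+BLJ$, that is,
$$J\le\frac{k+BLN}{1-B(L+1/2)}.$$
By (13) and (14), $\Phi'(\tau)\le RBJ/8$. Integrating over $\tau$ completes the proof. ∎

**Example 4.1.** Take five layers of 100 nodes, with all arcs between consecutive layers in $I$. The first layer consists of the sources, and the last is joined to the sink by arcs outside $I$. Let $N=500$, and let demands be independent with $a_e=1$ and $B_e=0.08$ on all arcs. Then $R=4$, $L=5$ and $k\le100$.

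The guarantee on the optimality gap from (2) is $2S=800$. Theorem 4.2 gives at most $80$, and Theorem 4.3 combined with (12) gives less than $22$.

#### The original approximation and dependent demands

The approximation of [1] is $G_0(x):=-q\beta+\mathbb E[v_n(\tilde D)]$, where $\tilde D_e:=\lfloor\omega_e\rfloor+D_e-\omega_e$.

**Theorem 4.4.** *Suppose that, for every $e\in I$, the conditional density of $\omega_e$ given $\omega_{(e)}$ almost surely has total variation at most $B_e$. Then, for every $x=(n,\beta)\in\mathcal X$,*
$$|G(x)-G_0(x)|\le\max_{u\in P(n)}\sum_{e\in I}a_e\gamma^0_{B_e}(u_e).$$
*The right-hand side satisfies both upper bounds stated for $\Gamma(n)$ in Theorem 4.2.*

*Proof.* Fix $e\in I$ and condition on $\omega_{(e)}$. Both $\lfloor D_e\rfloor$ and $\tilde D_e$ are nondecreasing in $\omega_e$ and at least $\lfloor\omega_e\rfloor$. As in [1, (5.29)],
$$\lfloor D_e\rfloor-\tilde D_e=\varphi(D_e)-\varphi(\omega_e).$$
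Since $D_e$ is an increasing affine function of $\omega_e$ with slope at least one, Lemma 3.1 applies to both terms. It gives
$$|\mathbb E[\lambda(\omega_e)(\lfloor D_e\rfloor-\tilde D_e)\mid\omega_{(e)}]|\le h(B_e)$$
for all nonincreasing $\lambda:\mathbb R\to[0,1]$. By Lemma 3.2, with $\omega_e$ as the underlying variable, (9) holds with $\gamma_e=\gamma_{B_e}^0$ for both orderings of the pair. Proposition 4.1 proves the bound. The last assertion follows as in Theorem 4.2. ∎

### 4.3 Sharpness of the error bounds

Fix $n$. The *error range* of a function $H$ of $\beta\ge0$ is
$$\operatorname{osc}(H):=\sup_\beta\{H(\beta)-G(n,\beta)\}-\inf_\beta\{H(\beta)-G(n,\beta)\}.$$
The uniform error of $H$ is at least $\operatorname{osc}(H)/2$. If $H\ge G(n,\cdot)$, it is at least $\operatorname{osc}(H)$. Theorem 4.2 gives $\operatorname{osc}(\bar G(n,\cdot))\le\Gamma(n)$.

If $H$ is concave and $\tilde\beta\ge0$ is a random vector with finitely many values, then Jensen's inequality yields
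$$\operatorname{osc}(H)\ge\mathbb E[G(n,\tilde\beta)]-G(n,\mathbb E\tilde\beta).\tag{15}$$

The *$\ell$-subdivision* of a network replaces each arc $e$ by a path of $\ell$ arcs. Each new arc has $r+c=a_e/\ell$ and total variation bound $B_e$, and it admits additive investments precisely if $e\in I$. Subdivision does not change $\Gamma(n)$.

**Theorem 4.5.** *Fix any network as in Section 4.1, a set $I$, an allocation $n$, and numbers $a_e,B_e>0$. Let $\theta:=1$ if no $B_e$ with $e\in I$ lies in $(1,4)$, and $\theta:=3/4$ otherwise. Let $\varepsilon>0$. For all sufficiently large $\ell$, the $\ell$-subdivision admits positive rewards and costs and independent demand densities, consistent with these data, such that every real-valued concave $H$ satisfies*
$$\operatorname{osc}(H)\ge\theta\,\Gamma(n)-\varepsilon.$$

*Proof.* Let $u^*$ attain (3), and put $\mu_e:=B_e/2$. Define
$$s_e:=\begin{cases}0,&e\notin I,\\ \min\{u_e^*,1/2\},&e\in I,\ B_e\le1,\\ \gamma_{B_e}(u_e^*)/\min\{1,\mu_e\},&e\in I,\ B_e>1,\end{cases}\qquad\bar p_e:=\min\{1,\mu_e(1-s_e)\}.$$
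Then $s_e\le u_e^*$ and $s_e<1$. For $e\in I$ we have $s_e\bar p_e\ge\theta\gamma_{B_e}(u_e^*)$, by the following cases.

- If $B_e\le1$, then $s_e\bar p_e=\gamma_{B_e}(u_e^*)$ by definition.
- If $1<B_e\le2$, then $s_e\le1/4$, so $\bar p_e\ge3\mu_e/4$.
- If $2<B_e<4$, then $s_e\le\mu_e/4$, so $\bar p_e\ge\mu_e(1-\mu_e/4)\ge3/4$.
- If $B_e\ge4$, then $s_e\le1-1/\mu_e$, so $\bar p_e=1$.

Choose $p_e\in(0,\bar p_e)$ such that $\sum_ea_ep_es_e\ge\theta\Gamma(n)-\varepsilon/2$. Give each of the $\ell$ arcs replacing $e$ the reward $a_ep_e/\ell$ and the cost $a_e(1-p_e)/\ell$.

Independently, each such arc is *low* with probability $p_e$, in which case its component of $\omega$ is uniform on $[0,1-s_e]$. Otherwise this component is uniform on $[N,N+M]$. The density has total variation at most $2p_e/(1-s_e)+2/M$, which is at most $B_e$ for large $M$. Let $\hat p_e$ be the fraction of low arcs among those replacing $e$.

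Consider investments with a constant value $\beta_e\in\{0,s_e,1\}$ along the path replacing $e$, and with $\beta_e=0$ for $e\notin I$. Almost surely, a low arc has rounded demand $\mathbf 1\{\beta_e=1\}$, and every other arc has rounded demand at least $N$. Thus the second-stage profit of a flow $u\in P(n)$ is
$$\sum_ea_e\Big((p_e-\hat p_e)u_e+\hat p_e\min\{u_e,\mathbf 1\{\beta_e=1\}\}\Big).\tag{16}$$
The linear term $q\beta$ cancels in (15), so we may take $q=0$. For $\beta=s$, expression (16) gives
$$G(n,s)\le N\sum_ea_e\mathbb E|p_e-\hat p_e|\le\frac N{2\sqrt\ell}\sum_ea_e,$$
which is at most $\varepsilon/2$ for large $\ell$. On the other hand, suppose that $\beta$ is binary and $\beta\le u$ for some integer flow $u\in P(n)$. Using this flow in every scenario gives $G(n,\beta)\ge\sum_ea_ep_e\beta_e$.

By total unimodularity, the polytope $\{u\in P(n):\lfloor u^*\rfloor\le u\le\lceil u^*\rceil\}$ is integral. Hence $u^*$ is the mean of a random integer flow $\tilde u$ in this polytope, and
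$$\mathbb P\{\tilde u_e\ge1\}=\min\{1,u_e^*\}\ge s_e.$$
Thinning the indicators $\mathbf 1\{\tilde u_e\ge1\}$ gives a binary random vector $\tilde\beta\le\tilde u$ with mean $s$. Therefore
$$\mathbb E[G(n,\tilde\beta)]\ge\sum_ea_ep_es_e\ge\theta\Gamma(n)-\varepsilon/2,$$
and (15) completes the proof. ∎

The next example shows that, for fixed $L$, both terms in Theorem 4.3 have the correct order.

**Example 4.2.** Take $M$ internally disjoint routes of $L\ge2$ arcs, starting from $k\le M$ sources. All arcs have the same reward and cost, additive investments, and independent $\omega_e$ uniform on $[0,j+1/2]$, where $j$ is a positive integer. Thus $B=4/(2j+1)$. Allocate $j+1$ trucks per route, so that $M=N/(j+1)\ge BN/4$.

For $\beta\le1$, all rounded demand can be served, and the term $\sum_ec_eu_e$ in (7) is the same for all flows. Hence $G(n,\beta)$ equals $\sum_ea_e\mathbb E\lfloor\omega_e+\beta_e\rfloor$ plus an affine function of $\beta$. At $\beta_e=0,\frac12,1$, the quantity $\mathbb E\lfloor\omega_e+\beta_e\rfloor-\mathbb E\lfloor\omega_e\rfloor$ equals $0$, $\frac12-\frac B8$ and $1$, respectively.

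Apply (15) with $\tilde\beta$ equally likely to be the all-zero or the all-one vector. Every concave $H$ then satisfies
$$\operatorname{osc}(H)\ge\frac{MRB}8\ge\frac{RB}8\max\{k,BN/4\}.$$

## 5 Summary and conclusions

For the fleet allocation and routing problem with independent demands, a lower-tail correction of the shifted LP-relaxation gives a concave upper approximation whose error is bounded by the value of a flow problem. The resulting guarantee on the optimality gap is at most half of the one in [1]. For a fixed fleet size and route weight, it stays bounded as the number of arcs grows. For short routes and dispersed demands, the term proportional to the fleet size is of second order in the total variation. A similar flow bound holds for the approximation of [1], also for dependent demands with uniformly bounded conditional total variations.

The sharpness of $\Gamma$ is a worst-case statement over subdivided networks, so a particular instance may have a smaller error. We have not closed the factor $4/3$ for total variations between 1 and 4, and we have not determined the optimal dependence on $L$ in Theorem 4.3.
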